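# Testing Log-Concavity and Convexity at Random Midpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper answers a basic question about local tests: *If a figure in $\mathbb R^d$ is $\epsilon$-far from convex, or a probability density is $\epsilon$-far from log-concave, how likely are two random points and their midpoint to expose a violation?* We show that the worst-case probability is $\Theta(\epsilon^{(d+3)/2})$ in every fixed dimension $d\ge2$.

The answer comes from a sharp stability theorem for the Prékopa–Leindler inequality that tolerates exceptions. Let $f,g$ be probability densities and let $\int h\le1+\epsilon$. Suppose that $h(tx+(1-t)y)\ge f(x)^tg(y)^{1-t}$ fails with probability at most $\epsilon^{(d+3)/2}$ for independent $x\sim f$ and $y\sim g$. Then $f,g,h$ are $O(\epsilon)$-close in $L^1$ to log-concave functions for which it never fails. The exponent is optimal. Even when no exceptions are allowed, the linear bound appears to be new for $f\ne g$.

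## 1 Introduction

Convexity is defined by a condition on three collinear points. So is log-concavity, its counterpart for densities. A random check can only confirm that such a condition holds *most* of the time. What does that tell us about the object? In the language of property testing [24], how robust is the definition?

Berman, Murzabulatov, and Raskhodnikova [3] studied *figures* $(U,C)$, where $U$ is a convex body and $C\subseteq U$ is a measurable set of black points. A figure is *$\epsilon$-far from convex* if $|C\triangle K|\ge\epsilon|U|$ for every convex $K$. They proved that, in the plane, finding a violation takes $\Theta(\epsilon^{-4/3})$ uniform samples. Both of their bounds rest on witnesses with two black points and one white point. We study the simplest such witness in all dimensions, for densities as well as figures. A density is *$\epsilon$-far from log-concave* if its $L^1$ distance from every log-concave function is at least $\epsilon$.

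**Definition 1.1.** *The* midpoint test *for a figure draws independent uniform points $x,y\in U$ and rejects if both are black and $\frac{x+y}2$ is white. The* midpoint test *for a density $f$ draws independent $x,y\sim f$ and rejects if $f(\frac{x+y}2)^2<f(x)f(y)$.*

We prove that both tests reject $\epsilon$-far inputs with probability $\Omega(\epsilon^{(d+3)/2})$, and that this is tight (Theorem 5.1).

Our main result concerns three different functions. Fix $t\in(0,1)$ and write $x\oplus y=tx+(1-t)y$, for points and for sets. Nonnegative measurable functions $(f,g,h)$ form a *PL triple* if
$$h(x\oplus y)\ge f(x)^tg(y)^{1-t}\tag{1}$$
for all $x,y$. When $\int f=\int g=1$, the Prékopa–Leindler inequality gives $\int h\ge1$. For indicator functions, this is the Brunn–Minkowski inequality.

We show that if $\int h\le1+\epsilon$ and (1) fails on at most an $\epsilon^{(d+3)/2}$ fraction of pairs, then $(f,g,h)$ is $O(\epsilon)$-close to a log-concave PL triple (Theorem 3.1). The functions need not be bounded or regular in any way.

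Figalli, van Hintum, and Tiba obtained the sharp bounds known to us when (1) holds for *all* pairs. They proved that $f$ and $g$ are $O(\sqrt\epsilon)$-close to translates of one log-concave function [12]. They proved $O(\epsilon)$-closeness to log-concavity in two cases: for indicator functions [11] and for $f=g$ [12, Theorem 1.17]. Our theorem gives the linear bound for arbitrary $f$ and $g$, and it determines how many exceptions that bound can survive.

**Our techniques.** We amplify a qualitative stability statement into a sharp one. First we lift $f$ and $g$ to sets $A,B\subseteq\mathbb R^{d+1}$. The *cost* of $(A,B)$ is the mass of $A\oplus B$, with a discount for sums that have few representations. We then repeatedly sweep away parallel caps of $A$ and $B$ that have equal mass and whose cost noticeably exceeds that mass. Afterwards, qualitative stability applies to every pair of caps that are not too small, in all directions and at all scales. In particular, the weighted sum of their central points has many representations.

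As the direction and the size of the caps vary, these sums move continuously. By Brouwer's theorem, they cover the sum of two convex sets, which we call the cores of $A$ and $B$. The cores miss only $O(\epsilon)$ of the remaining mass, and the theorem follows by comparing masses.

The lift adds a dimension. If we counted representations by their mass in $\mathbb R^{d+1}$, the argument would give the exponent $(d+4)/2$. To reach $(d+3)/2$, we count pairs of vertical fibers instead, and we judge whether a cap is small by its shadow in $\mathbb R^d$.

Sweeping, central points, and the hard figure in Section 4 are adapted from [3]. Matched hyperplane cuts come from the Hadwiger–Ohmann proof of the Brunn–Minkowski inequality (see [13]). Applying qualitative stability to the pieces of a matched partition is an idea from [11], where the pieces are simplices. Our cores are variants of floating bodies [1], and the covering step has an analogue for centroids of caps in the theory of zonoid trimming [18].

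**Related Work in Property Testing.** The midpoint test is a proximity-oblivious tester [14], analogous to the linearity test of Blum, Luby, and Rubinfeld [6]. Rademacher and Vempala [22] and Blais and Bommireddi [5] showed that checking random segments can succeed with probability exponentially small in $d$. We determine the dependence on $\epsilon$ for each fixed $d\ge2$, for the segment test as well. Less local testers can use fewer queries: in the plane, $O(1/\epsilon)$ adaptive queries suffice [4].

**Related Work in Convex Geometry.** Linear stability for a single set is due to van Hintum, Spink, and Tiba [16]. Böröczky, Figalli, and Ramos [7] proved quantitative stability of the Prékopa–Leindler inequality for general functions, and Machado and Ramos [21] gave another proof of the sharp bound of [12]. Szarek and Voiculescu [26] and Barthe [2] proved inequalities under hypotheses on most pairs.

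For sets, our problem contains the borderline case of the Riesz–Sobolev inequality. Burchard [8] found the equality cases of that inequality, and Christ [9] proved quadratic stability away from the borderline. Shao [25] showed that few exceptional sums can always be removed from a small sumset, but that the loss is not polynomial in general.

## 2 Preliminaries on Log-Concavity and Lifting

Throughout, $d\ge2$, and implicit constants depend only on $d$ and $t$. We write $|\cdot|$ for Lebesgue measure or cardinality. Besides the theorems of Helly, John, and Brouwer, we use the following results.

**Lemma 2.1 (Known facts).** *The following hold in $\mathbb R^n$, with constants depending only on $n$ and $t$.*

(a) *(Prékopa, Leindler; see [13].) Every PL triple satisfies $\int h\ge(\int f)^t(\int g)^{1-t}$. Marginals of log-concave functions are log-concave.*

(b) *([12, Corollary 1.7 and Remark 1.11].) Suppose a PL triple has $\int f=\int g=1$ and $\int h\le1+\eta\le2$. Then there are a log-concave $\ell$ and a vector $v$ such that $f,g,h$ are $O(\sqrt\eta)$-close in $L^1$ to $\ell$, $\ell(\cdot-v)$, $\ell(\cdot-(1-t)v)$, respectively.*

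(c) *([20]; [17, Theorem 2].) There are constants $\Gamma>\gamma>0$ such that every log-concave probability density has an invertible affine image $\ell$ with $\ell(x)\le\Gamma e^{-\gamma\|x\|}$ everywhere and $\ell(x)\ge\gamma$ for $\|x\|\le\gamma$.*

(d) *(Dudley [10].) For $\xi\in(0,1)$, every nonempty compact convex subset of the unit ball is contained in a polytope that has $O(\xi^{-(n-1)/2})$ facets and lies within distance $\xi$ of the set.*

(e) *(Rado [23].) For every probability density, there is a point such that every closed half-space containing it has probability at least $1/(n+1)$.*

Our linear bound needs (b) only with some error that tends to $0$ with $\eta$. That version was already proved in [7].

Write points of $\mathbb R^{d+1}$ as $(x,s)$, and call $s$ the *height*. The *mass* $\mu$ is the measure with density $\omega=e^{-s}$. For a Borel set $A$, let $\omega_A=\omega\mathbf 1_A$ and $A_x=\{s:(x,s)\in A\}$.

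**Definition 2.1 (Central points).** *Let $0<\mu(A)<\infty$. The* depth *of a point $a$ in $A$ is the minimum of $\mu(A\cap H)$ over closed half-spaces $H\ni a$. The point is* central *if its depth is at least $\mu(A)/(2d+4)$.*

Depth is continuous in $a$, and the central points form a convex set. By Lemma 2.1(e), some point has depth at least $\mu(A)/(d+2)$.

**Definition 2.2 (Bands).** *A* band *is a set $A=\{(x,s):\varphi(x)<s<\psi(x)\}$, where $\varphi,\psi:\mathbb R^d\to[-\infty,\infty]$ are Borel. Its* profile, thickness, *and* shadow *are, respectively,*
$$f_A(x)=\sup_{s\in A_x}e^{-s},\qquad \sigma_A(x)=1-e^{-|A_x|},\qquad \pi(A)=\int f_A,$$
*where $f_A(x)=0$ if $A_x$ is empty. We consider only bands with finite shadow.*

We have $\mu(A)=\int f_A\sigma_A\le\pi(A)$. A band with positive shadow has positive mass. The intersection of a band with an open half-space is a band.

We count representations of a sum in two ways. For Borel sets $A,B$ of finite mass, let
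$$r_{A,B}(c)=\frac1{\omega(c)}\int_{\mathbb R^{d+1}}\omega_A(c+(1-t)v)\,\omega_B(c-tv)\,dv .$$
The map $(c,v)\mapsto(c+(1-t)v,\,c-tv)$ preserves volume. Hence $\int_Er_{A,B}\,d\mu$ is the $\mu\otimes\mu$-measure of the pairs $(a,b)\in A\times B$ with $a\oplus b\in E$.

**Definition 2.3 (Popularity).** *For bands $A$ and $B$, the* popularity *of a point $(z,w)\in\mathbb R^{d+1}$ is*
$$R_{A,B}(z,w)=\int_{\mathbb R^d}\mathbf 1[w\in A_x\oplus B_y]\,f_A(x)^{1-t}f_B(y)^t\,dv,$$
*where $x=z+(1-t)v$ and $y=z-tv$.*

The same change of variables gives
$$\int_ER_{A,B}\,d\mu=\iint f_A(x)^{1-t}f_B(y)^t\int_{(A_x\oplus B_y)\cap E_{x\oplus y}}e^{-w}\,dw\,dx\,dy.\tag{2}$$

**Lemma 2.2.** *Let $A$ and $B$ be bands.*

(a) *$R_{A,B}$ vanishes outside $A\oplus B$, and it does not increase when $A$ or $B$ shrinks.*

(b) *$R_{A,B}\le2^d\pi(A)^{1-t}\pi(B)^t$ and $\int R_{A,B}\,d\mu\ge(1-t)\pi(A)\mu(B)$.*

(c) *If $\sigma_B\le\sigma$ everywhere, then $r_{A,B}\le t^{-2}\sigma R_{A,B}$ everywhere.*

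*Proof.* Part (a) is immediate. The first bound in (b) follows from Hölder's inequality and $t^{-t}(1-t)^{-(1-t)}\le2$. For the second, take $E=\mathbb R^{d+1}$ in (2). The inner integral equals
$$f_A(x)^tf_B(y)^{1-t}\big(1-e^{-t|A_x|-(1-t)|B_y|}\big),$$
and the last factor is at least $(1-t)\sigma_B(y)$ by concavity.

For (c), write the integration variable in $r_{A,B}(z,w)$ as $(v,\lambda)$, and put $s=w+(1-t)\lambda$ and $s'=w-t\lambda$. The integrand vanishes unless $s\in A_x$ and $s'\in B_y$, which forces $w\in A_x\oplus B_y$. In that case, together with the factor $1/\omega$, it equals $e^{-(1-t)s-ts'}\le f_A(x)^{1-t}e^{-ts'}$. Finally,
$$\int_{s'\in B_y}e^{-ts'}\,d\lambda=t^{-2}f_B(y)^t\big(1-e^{-t|B_y|}\big)\le t^{-2}\sigma f_B(y)^t.\qquad\square$$

## 3 Stability When Most Pairs Satisfy the Condition

**Theorem 3.1 (Main Theorem).** *Let $d\ge2$, $t\in(0,1)$, and $\epsilon>0$. Let $f,g,h:\mathbb R^d\to[0,\infty)$ be measurable, with $\int f=\int g=1$ and $\int h\le1+\epsilon$. Suppose that, for independent $x\sim f$ and $y\sim g$,*
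$$\mathbb E\left[\Big(1-\frac{h(x\oplus y)}{f(x)^tg(y)^{1-t}}\Big)_+\right]\le\epsilon^{(d+3)/2}.\tag{3}$$
*(This holds, in particular, if (1) fails with probability at most $\epsilon^{(d+3)/2}$.) Then there is a PL triple $(f',g',h')$ of log-concave functions with*
$$\|f-f'\|_1+\|g-g'\|_1+\|h-h'\|_1=O(\epsilon).$$
*Moreover, if $\epsilon\le1$, then $f,g,h$ are $O(\sqrt\epsilon)$-close to $\ell$, $\ell(\cdot-v)$, $\ell(\cdot-(1-t)v)$ for some log-concave $\ell$ and some $v$.*

*Proof.* We may assume that $\epsilon$ is below a small constant, since otherwise zero functions will do. We may also assume that $f,g,h$ are Borel. Let $\kappa\in(0,1)$ and $M\ge1$ be the constants fixed in Section 3.2, and set
$$\tau=\epsilon^{(d+1)/2},\qquad\rho=M\tau .$$

**Definition 3.1 (Cheap and swept pairs).** *A* pair *of mass $m$ consists of two bands with $\mu(A)=\mu(B)=m$. Its* cost *is*
$$F(A,B)=\int\min\{1,R_{A,B}/\tau\}\,d\mu .$$
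*It is* cheap *if $F(A,B)\le(1+\kappa)m$. Its* cap pairs *are the pairs*
$$\big(A\cap\{\langle u,\cdot\rangle>\alpha\},\ B\cap\{\langle u,\cdot\rangle>\beta\}\big),$$
*where $u$ is a unit vector and $\alpha,\beta$ make the two masses equal and positive. A pair is* swept *if it and all of its cap pairs are cheap.*

**Definition 3.2 (Core).** *An open half-space $H$ is* shallow *for a band $A$ if $\pi(A\cap H)<\rho$. The* core *$K(A)$ is the closed convex set of points that lie in no shallow half-space.*

We prove the next three propositions in Sections 3.1–3.4.

**Proposition 3.2.** Every pair $(A,B)$ contains a swept pair $(A',B')$ with
$$F(A',B')-(1+\kappa)\mu(A')\le F(A,B)-(1+\kappa)\mu(A).$$

**Proposition 3.3.** If $(A,B)$ is a swept pair of mass at least $\rho$, then $R_{A,B}\ge\tau$ on $\operatorname{int}K(A)\oplus\operatorname{int}K(B)$.

**Proposition 3.4.** If $A$ is a band and $0<\mu(K(A))<\infty$, then
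$$\mu(A\setminus K(A))=O\Big(\rho+\rho^{\frac2{d+1}}\,\mu(K(A))^{\frac{d-1}{d+1}}\Big).$$

Let $A=\{(x,s):e^{-s}<f(x)\}$, and define $B$ and $C$ from $g$ and $h$ in the same way. Then $(A,B)$ is a pair of mass $1$ with profiles $f,g$, and $\mu(C)\le1+\epsilon$. By (2) and (3),
$$\int_{C^c}R_{A,B}\,d\mu=\iint f(x)^{1-t}g(y)^t\big(f(x)^tg(y)^{1-t}-h(x\oplus y)\big)_+\,dx\,dy\le\epsilon\tau.\tag{4}$$
Thus $F(A,B)\le1+2\epsilon$. Proposition 3.2 gives a swept pair $(A',B')$ of mass $m\le1$ with
$$F(A',B')\le m-\kappa(1-m)+2\epsilon.\tag{5}$$
Costs are nonnegative, so for small $\epsilon$ we have $m\ge\kappa/4>(d+2)\rho$.

Let $K_A$ and $K_B$ be the interiors of $K(A')$ and $K(B')$. They are nonempty, because every point of depth greater than $\rho$ lies in the interior of the core. Put $K_C=K_A\oplus K_B$. By Lemma 2.1(a) and Proposition 3.3,
$$\mu(K_A)^t\mu(K_B)^{1-t}\le\mu(K_C)\le F(A',B').\tag{6}$$
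In particular, both cores have finite mass. Proposition 3.4 gives $\mu(A'\setminus K_A)=O(\epsilon)(1+\mu(K_A))$. Hence $\mu(K_A)\ge m-O(\epsilon)$, and the same holds for $K_B$.

Substituting these bounds into (6) and comparing with (5), we get $1-m=O(\epsilon)$. So $\mu(K_A),\mu(K_B)\ge1-O(\epsilon)$. The right side of (6) is at most $1+2\epsilon$, and therefore $K_A$, $K_B$, and $K_C$ all have mass $1\pm O(\epsilon)$.

Now $\mu(A\setminus K_A)\le1-m+\mu(A'\setminus K_A)=O(\epsilon)$, so $\mu(A\triangle K_A)=O(\epsilon)$. Similarly, $\mu(B\triangle K_B)=O(\epsilon)$. Since $R_{A,B}\ge R_{A',B'}\ge\tau$ on $K_C$, inequality (4) gives $\mu(K_C\setminus C)\le\epsilon$. Thus $\mu(C\triangle K_C)=O(\epsilon)$ as well.

Define $f'(x)=\int_{(K_A)_x}e^{-s}\,ds$, and define $g'$ and $h'$ from $K_B$ and $K_C$ in the same way. These functions are log-concave by Lemma 2.1(a). The same lemma, applied to the fibers, shows that they form a PL triple. We have $\|f-f'\|_1\le\mu(A\triangle K_A)$, and likewise for $g$ and $h$. This proves the first statement. For the second, rescale the triple by factors $1\pm O(\epsilon)$ so that $\int f'=\int g'=1$, and apply Lemma 2.1(b). $\square$

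### 3.1 The Sweeping Phase

*Proof of Proposition 3.2.* Define the *potential* of a pair of mass $m$ to be its cost minus $(1+\kappa)m$. A *reduction* of a pair is any pair contained in it whose potential is no larger.

Start from $(A^{(0)},B^{(0)})=(A,B)$. Let $(A^{(n+1)},B^{(n+1)})$ be a reduction of $(A^{(n)},B^{(n)})$ whose mass is within $2^{-n}$ of the infimum over all its reductions. Let $A'$ and $B'$ be the intersections of the two sequences, with the endpoints of the fibers removed. They are bands, and their common mass $m$ is the limit of the masses.

Cost is monotone by Lemma 2.2(a), so $(A',B')$ is a reduction of every pair in the sequence. The same is then true of each reduction of $(A',B')$. By the choice of the sequence, no reduction of $(A',B')$ has mass less than $m$.

Suppose that a cap pair $(A^+,B^+)$ of $(A',B')$ is not cheap. Let $(A^-,B^-)$ be the pair cut out by the opposite open half-spaces. The sets $A^+\oplus B^+$ and $A^-\oplus B^-$ lie on opposite sides of the hyperplane $\langle u,\cdot\rangle=\alpha\oplus\beta$. By Lemma 2.2(a),
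$$F(A',B')\ge F(A^+,B^+)+F(A^-,B^-).$$
So $(A^-,B^-)$ is a reduction of smaller mass, a contradiction. Similarly, if $(A',B')$ itself were not cheap, its mass would be positive and the empty pair would be a reduction. $\square$

### 3.2 Central Points of Cheap Pairs

We begin with the qualitative statement that we amplify.

**Lemma 3.5 (Weak stability).** *For every $\theta>0$, the following holds for all sufficiently small $\kappa>0$. Let $A,B,C\subseteq\mathbb R^{d+1}$ be Borel sets with $\mu(A)=\mu(B)=1$, $\mu(C)\le1+\kappa$, and $\int_{C^c}r_{A,B}\,d\mu\le2\kappa$. Then $\omega_A$ and $\omega_B$ are $\theta$-close in $L^1$ to translates of one log-concave probability density.*

*Proof.* Let $\xi$ be small in terms of $\theta$. We first confine most of the mass to a horizontal slab. Fix a point $b$. If the height of $a$ exceeds that of $b$ by more than $L$, then $\omega(a)\le e^{-(1-t)L}\omega(a\oplus b)$. So the set of such $a$ with $a\oplus b\in C$ has mass at most $t^{-d-1}e^{-(1-t)L}\mu(C)$. The symmetric bound holds for fixed $a$. Therefore, for large $L=L(\xi)$ and small $\kappa$, the pairs in $A\times B$ whose heights differ by more than $L$ have measure at most $\xi/2$.

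By averaging, there is $s_0$ such that all but $\xi/2$ of the mass of $A$ has height within $L$ of $s_0$. It follows that all but $\xi$ of the mass of $B$ has height within $2L$ of $s_0$. The affine map $(x,s)\mapsto(e^{-s_0/d}x,s-s_0)$ preserves $\mu$, so we may assume that $s_0=0$.

On the convex slab $S=\{|s|\le2L\}$, mass and volume agree up to a factor $e^{2L}$. Apply Lemma A.1 (see Appendix A) to $t(A\cap S)$, $(1-t)(B\cap S)$, and $C\cap S$. For small $\kappa$, it gives compact sets $A^*\subseteq A\cap S$ and $B^*\subseteq B\cap S$, each of mass at least $1-2\xi$, with $\mu(A^*\oplus B^*)\le1+\xi$. Now apply Lemma 2.1(b) to the PL triple
$$\left(\frac{\omega_{A^*}}{\mu(A^*)},\ \frac{\omega_{B^*}}{\mu(B^*)},\ \frac{\omega_{A^*\oplus B^*}}{1-2\xi}\right),$$
and normalize the resulting log-concave function. The total error is $O(\sqrt\xi)\le\theta$. $\square$

**Lemma 3.6.** *There are constants $\kappa\in(0,1)$ and $c_0>0$ with the following property. Let $A,B,C$ be Borel sets with*
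$$\mu(A)=\mu(B)=m\in(0,\infty),\qquad\mu(C)\le(1+\kappa)m,\qquad\int_{C^c}r_{A,B}\,d\mu\le2\kappa m^2.$$
*Let $a$ and $b$ be central for $A$ and $B$, respectively. Then $r_{A,B'}(a\oplus b)\ge c_0m$ for every Borel set $B'\subseteq B$ of mass at least $(1-\kappa)m$.*

*Proof.* A vertical translation multiplies $\mu$ and $r$ by the same factor, so assume that $m=1$. Put $\nu=1/(2d+4)$, and take $\Gamma,\gamma$ from Lemma 2.1(c) in dimension $d+1$. Choose $c_1\in(0,\Gamma)$ and $c_2>0$ so small that:

- the function $\min\{c_1,\Gamma e^{-\gamma\|\cdot\|}\}$ has integral at most $\nu/4$;
- the function $\Gamma e^{-\gamma\|\cdot\|}$ has integral at most $\nu/4$ over every slab of width $c_2$.

Let $\theta\le\nu/4$ be a small constant, and take $\kappa\le\theta$ from Lemma 3.5. Then $\omega_A$ is $\theta$-close to a log-concave density $\ell$, and $\omega_B$ is $\theta$-close to a translate of $\ell$. Pass to the coordinates given for $\ell$ by Lemma 2.1(c), and let $\omega$ now denote the density of $\mu$ in these coordinates. The function $\log\omega$ is still affine, and the formula for $r$ is unchanged.

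We claim that $\ell\ge c_1$ on the ball of radius $c_2$ around $a$. Otherwise, some hyperplane meeting the ball has the convex set $\{\ell\ge c_1\}$ on one side. Enlarge the half-space on the other side by a slab of width $c_2$. It then contains $a$, and its intersection with $A$ has mass at most $\nu/4+\nu/4+\theta<\nu$. This contradicts the centrality of $a$.

Call a point of this ball *good* if $c_1/2\le\omega_A\le2\Gamma$ there. At every other point of the ball, $|\omega_A-\ell|\ge c_1/2$, so the other points have volume at most $2\theta/c_1$. Define good points in the ball around $b$ using $\omega_{B'}$. The same argument bounds the volume of the remaining points by $4\theta/c_1$.

If $\theta$ is small enough, then for at least half of the vectors $v$ with $\|v\|\le c_2$, all four points $a\pm(1-t)v$ and $b\pm tv$ are good. Since $\log\omega$ is affine, any one such $v$ shows that $\omega(a),\omega(b)\le2\Gamma$. Hence $\omega(a\oplus b)\le2\Gamma$, and
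$$r_{A,B'}(a\oplus b)=\frac1{\omega(a\oplus b)}\int\omega_A(a+(1-t)v)\,\omega_{B'}(b-tv)\,dv\ \ge\ \frac{c_1^2}{16\Gamma}\,\big|\{v:\|v\|\le c_2\}\big|.\qquad\square$$

Fix $\kappa$ and $c_0$ that work for both $t$ and $1-t$. The next lemma fixes $M$. It applies to pairs of arbitrarily small mass, provided that one shadow is large. This is what recovers the dimension lost in lifting.

**Lemma 3.7 (Sums of central points are popular).** *There is a constant $M$ with the following property. Let $(A,B)$ be a cheap pair of mass $m>0$ with $\max\{\pi(A),\pi(B)\}\ge M\tau$. If $a$ and $b$ are central for $A$ and $B$, then $R_{A,B}(a\oplus b)\ge\tau$.*

*Proof.* Exchanging $A$ with $B$ and $t$ with $1-t$ does not change $R$. So assume that $\pi(A)\ge M\tau$. Let
$$\Lambda=t^{-2}\max\{2/\kappa,\,1/c_0\},\qquad\sigma=\frac m{\Lambda\tau}.$$
Split $B$ into the band $B'$ of fibers with thickness at most $\sigma$ and the band $B''$ of the remaining fibers.

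We first show that $B''$ has little mass. We have $\pi(B'')\le m/\sigma=\Lambda\tau$. By Lemma 2.2(b), $R_{A,B''}$ is bounded by $Q=2^d\pi(A)^{1-t}(\Lambda\tau)^t$, and $Q\ge\tau$. Therefore,
$$2m\ge F(A,B'')\ge\frac1Q\int R_{A,B''}\,d\mu\ge(1-t)\,2^{-d}\,(M/\Lambda)^t\,\mu(B'').$$
For a sufficiently large constant $M$, this gives $\mu(B'')\le\kappa m$.

Let $C=\{R_{A,B}\ge\tau\}$. Since the pair is cheap, $\mu(C)\le(1+\kappa)m$ and $\int_{C^c}R_{A,B}\,d\mu\le2m\tau$. By Lemma 2.2(c),
$$\int_{C^c}r_{A,B}\,d\mu\le m\,\mu(B'')+t^{-2}\sigma\int_{C^c}R_{A,B'}\,d\mu\le\kappa m^2+\frac{2m^2}{t^2\Lambda}\le2\kappa m^2.$$
So Lemma 3.6 applies. Using Lemma 2.2(c) again,
$$R_{A,B}(a\oplus b)\ge\frac{t^2}\sigma\,r_{A,B'}(a\oplus b)\ge t^2c_0\Lambda\tau\ge\tau.\qquad\square$$

### 3.3 The Covering Phase

*Proof of Proposition 3.3.* Let $m$ be the mass of the pair, and fix $a_0\in\operatorname{int}K(A)$ and $b_0\in\operatorname{int}K(B)$. We express $a_0\oplus b_0$ as a sum of central points.

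An open half-space with $a_0$ on its boundary meets $K(A)$. So its intersection with $A$ has positive shadow, and hence positive mass. By compactness of the sphere, $a_0$ has positive depth in $A$. The same holds for $b_0$ in $B$. Choose $m_1\in(0,m)$ smaller than both depths.

For $p$ in the closed unit ball of $\mathbb R^{d+1}$, let $m(p)=m-\|p\|(m-m_1)$. For $p\ne0$, choose a cap pair $(A[p],B[p])$ with direction $p/\|p\|$ and mass $m(p)$. It is unique up to null sets. Put $(A[0],B[0])=(A,B)$. All these pairs are cheap.

**Claim 3.8.** There are continuous maps $a(p)$ and $b(p)$ whose values are central for $A[p]$ and $B[p]$, respectively.

*Proof.* We first check that $\mu(A[p_n]\triangle A[p])\to0$ when $p_n\to p$. This is clear for $p=0$. For $p\ne0$, the thresholds defining $A[p_n]$ are eventually bounded, because $0<m(p)<m$. Along any subsequence on which they converge, dominated convergence shows that the caps converge to a cap with direction $p/\|p\|$ and mass $m(p)$. That cap equals $A[p]$ up to a null set.

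For each $p$, pick a point of depth at least $m(p)/(d+2)$ in $A[p]$. By the continuity just proved, this point is central for $A[p']$ for all $p'$ in a neighborhood of $p$. Average finitely many of these points using a partition of unity subordinate to such neighborhoods. The result is central because central points form a convex set. The same construction gives $b(p)$. $\square$

Let $p\ne0$, let $u=p/\|p\|$, and let $\alpha,\beta$ be the thresholds of $(A[p],B[p])$. Central points lie strictly inside the half-spaces that define the caps:
$$\langle u,a(p)\rangle>\alpha,\qquad\langle u,b(p)\rangle>\beta.\tag{7}$$
If $\|p\|=1$, the choice of $m_1$ gives $\langle u,a_0\rangle<\alpha$ and $\langle u,b_0\rangle<\beta$. So the continuous vector field $a(p)\oplus b(p)-a_0\oplus b_0$ has positive inner product with $p$ on the unit sphere. By Brouwer's theorem, it vanishes at some point $p$ of the ball.

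If this $p$ is $0$, then $\pi(A[p])\ge m\ge\rho$. Otherwise, (7) implies that $\langle u,a_0\rangle>\alpha$ or $\langle u,b_0\rangle>\beta$. One of the two half-spaces then meets the corresponding core, so it is not shallow. In either case, one of $A[p],B[p]$ has shadow at least $\rho=M\tau$. By Lemma 3.7,
$$R_{A,B}(a_0\oplus b_0)\ge R_{A[p],B[p]}\big(a(p)\oplus b(p)\big)\ge\tau.\qquad\square$$

### 3.4 The Mass Outside the Core

*Proof of Proposition 3.4.* Write $K=K(A)$. We enclose $K$ in a coarse polyhedron and then work in horizontal sections.

**Claim 3.9.** There are an intersection $P\supseteq K$ of $O(1)$ closed half-spaces and a height $s_0$ such that $\mu(P\cap\{|s-s_0|\ge j\})=O(e^{-\Omega(j)}\mu(K))$ for all $j\ge0$.

*Proof.* Use the coordinates of Lemma 2.1(c) for the density $\omega_K/\mu(K)$. Let $\tilde\omega$ be the density of $\mu/\mu(K)$ in these coordinates; it is a constant multiple of $e^{-s}$. The set $K$ contains the ball of radius $\gamma$ around $0$, and $\gamma\le\tilde\omega\le\Gamma$ on that ball. Hence the affine function $s$ has gradient $O(1)$. Let $s_0$ be its value at $0$.

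The polar set $K^\circ$ lies in the ball of radius $1/\gamma$. For a small constant $\xi$, take a $\xi$-net $N\subseteq K^\circ$ of size $O(1)$, and put
$$P=\{a:\langle u,a\rangle\le1\text{ for all }u\in N\}.$$
For $a\in P\setminus K$, let $\lambda=\max_{u\in K^\circ}\langle u,a\rangle$. Then $1<\lambda\le1+\xi\|a\|$ and $a/\lambda\in K$. So
$$\tilde\omega(a)=\tilde\omega(0)\left(\frac{\tilde\omega(a/\lambda)}{\tilde\omega(0)}\right)^\lambda\le\Gamma\,(\Gamma/\gamma)^{1+\xi\|a\|}\,e^{-\gamma\|a\|}.$$
For small $\xi$, we get $\tilde\omega(a)=O(e^{-\gamma\|a\|/2})$ on all of $P$. Since $|s-s_0|=O(\|a\|)$, the claim follows. $\square$

A compact convex set $G$ disjoint from $K$ is covered by finitely many shallow half-spaces $H_i$. By Helly's theorem for the sets $G\setminus H_i$, it is covered by $d+2$ of them. We apply this to compact convex subsets that exhaust a given open half-space disjoint from $K$. Since mass is at most shadow, every such half-space contains mass at most $(d+2)\rho$ of $A$. Thus $\mu(A\setminus P)=O(\rho)$.

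Write $E(s)=\{x:(x,s)\in E\}$ for horizontal sections. For every shallow $H$, we have $e^{-s}|(A\cap H)(s)|\le\pi(A\cap H)<\rho$. So the same argument gives
$$e^{-s}|A(s)\cap G|\le(d+2)\rho\quad\text{for every open convex }G\subseteq\mathbb R^d\text{ disjoint from }K(s).\tag{8}$$

Let $q(s)=e^{-s}|P(s)|$, which is finite for almost all $s$. For these $s$, we claim that
$$e^{-s}\big|(A(s)\cap P(s))\setminus K(s)\big|=O\Big(\rho^{\frac2{d+1}}q(s)^{\frac{d-1}{d+1}}\Big).\tag{9}$$
If $q(s)\le\rho$, this holds because the left side is at most $q(s)$. If $q(s)>\rho$ and $K(s)$ is empty, it follows from (8).

In the remaining case, use John's theorem to map $P(s)$ affinely onto a subset of the unit ball with volume $\Omega(1)$. Apply Lemma 2.1(d) to the image of $K(s)$, and map back. We obtain a polytope that contains $K(s)$, has $O(\xi^{-(d-1)/2})$ facets, and exceeds $K(s)$ in volume by $O(\xi)|P(s)|$. Applying (8) to the outer side of each facet bounds the left side of (9) by
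$$O\big(\xi\,q(s)+\rho\,\xi^{-(d-1)/2}\big).$$
Taking $\xi=(\rho/q(s))^{2/(d+1)}$ proves (9).

Finally, put $\chi=\frac{d-1}{d+1}$, which is positive since $d\ge2$. By Jensen's inequality and Claim 3.9,
$$\int q(s)^\chi\,ds\le\sum_{j\in\mathbb Z}\Big(\int_{s_0+j}^{s_0+j+1}q(s)\,ds\Big)^\chi=O\big(\mu(K)^\chi\big).$$
Integrating (9) over $s$ completes the proof. $\square$

## 4 Lower Bounds on the Distances in the Main Theorem

Indicator functions already show that Theorem 3.1 is sharp. To pass between sets and functions, note that for log-concave $\ell$ the set $\{\ell>1/2\}$ is convex, and
$$\big|A\triangle\{\ell>1/2\}\big|\le2\|\mathbf 1_A-\ell\|_1.\tag{10}$$

**Theorem 4.1.** *The following hold in $\mathbb R^d$ for all sufficiently small $\epsilon$.*

(a) *There is a set $A$, lying between the concentric balls of radii $1$ and $2$, such that $|A\triangle K|=\Omega(\epsilon)$ for every convex $K$. The pairs in $A\times A$ whose segment leaves $A$ have measure $O(\epsilon^{(d+3)/2})$.*

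(b) *There are ellipsoids $A,B,C$, each with the volume of the unit ball, such that $|A\triangle(B+v)|=\Omega(\sqrt\epsilon)$ for every $v$. The pairs $(a,b)\in A\times B$ with $a\oplus b\notin C$ have measure $O(\epsilon^{(d+3)/2})$.*

*Hence neither $O(\epsilon)$ nor $O(\sqrt\epsilon)$ can be improved in Theorem 3.1, even when $\int h=1$.*

*Proof.* (a) We rotate the hard figure of [3] about an axis. Let $k=\lceil\epsilon^{-1/2}\rceil$ and $\theta=\pi/k$. Let $G'$ and $G''$ be the regular $k$-gons circumscribed about the unit circle that touch it at the even and the odd multiples of $\theta$, respectively. Both are symmetric about the first axis. So
$$A=\{(x_1,x')\in\mathbb R\times\mathbb R^{d-1}:(x_1,\|x'\|)\in G'\cup G''\}$$
is a union of two convex bodies. Each contains the unit ball and lies in the ball of radius $1/\cos\theta=1+O(\theta^2)$.

If a segment between two points of $A$ meets the unit ball, then it lies in $A$. Otherwise, it lies in a shell of width $O(\theta^2)$, so its length is $O(\theta)$. The endpoints of such segments form a set of measure $O(\theta^2\cdot\theta^{d+1})=O(\epsilon^{(d+3)/2})$.

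To bound the distance from convexity, consider the plane near the point of the unit circle at angle $(j+\frac12)\theta$. Write the tangential and radial Cartesian coordinates as $(\theta X,1+\theta^2Y)$. For bounded $X,Y,p$, the tangent line at angular offset $p\theta$ imposes the constraint $Y\le p^2/2-pX+o(1)$ as $\theta\to0$. One polygon has $p\in\frac12+2\mathbb Z$, and the other has $p\in-\frac12+2\mathbb Z$. So their union reaches height $Y=\frac18+o(1)$ at $X=0$, and height $Y=\frac38+o(1)$ at $X=\pm\frac12$.

Consequently, the square of side $\frac1{20}$ centered at $(X,Y)=(0,\frac14)$ is outside the union, while its translates by $(\pm\frac12,0)$ are inside. Among any three corresponding points of these squares, a convex set disagrees with the union on at least one. It therefore disagrees on area $\Omega(\theta^3)$.

There are $\Omega(k)$ even values of $j$ whose angle lies in $[\pi/4,3\pi/4]$, and their squares are disjoint. Apply this bound in every half-plane bounded by the axis, and integrate in cylindrical coordinates. We get $|A\triangle K|=\Omega(k\theta^3)=\Omega(\epsilon)$.

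(b) Let $\lambda_1=e^{\sqrt\epsilon}$, $\lambda_2=e^{-\sqrt\epsilon}$, and $\lambda_i=1$ for $i>2$. Define
$$Q_A(a)=\sum_i\frac{a_i^2}{\lambda_i^2},\qquad Q_B(b)=\sum_ib_i^2,\qquad Q_C(c)=\sum_i\frac{c_i^2}{t\lambda_i^2+1-t}.$$
Let $A=\{Q_A\le1\}$, $B=\{Q_B\le1\}$, and $C=\{Q_C\le1-\eta\}$, where $\eta$ makes the three volumes equal. Since $\prod_i(t\lambda_i^2+1-t)=1+O(\epsilon)$, we have $\eta=O(\epsilon)$. The intersection of two centrally symmetric convex bodies is largest when they are concentric, so $|A\triangle(B+v)|\ge|A\triangle B|=\Omega(\sqrt\epsilon)$.

Expanding the squares gives
$$tQ_A(a)+(1-t)Q_B(b)-Q_C(a\oplus b)=t(1-t)\sum_i\frac{(a_i/\lambda_i-\lambda_ib_i)^2}{t\lambda_i^2+1-t}.$$
Suppose that $a\in A$, $b\in B$, and $a\oplus b\notin C$. Then $1-Q_A(a)$, $1-Q_B(b)$, and the sum on the right are all $O(\epsilon)$. So both points lie in shells of width $O(\epsilon)$, and $a$ determines $b$ up to distance $O(\sqrt\epsilon)$. These pairs have measure $O(\epsilon\cdot\epsilon^{(d+1)/2})$. $\square$

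## 5 Testing Densities and Figures

**Theorem 5.1.** *Fix $d\ge2$. The midpoint test rejects every density that is $\epsilon$-far from log-concave, and every figure that is $\epsilon$-far from convex, with probability $\Omega(\epsilon^{(d+3)/2})$. Both bounds are tight for small $\epsilon$. The bound for figures remains tight if the test inspects the whole segment $xy$.*

*Proof.* For densities, apply Theorem 3.1 with $f=g=h$ and $t=1/2$.

For a figure, scale so that $|U|=1$. The empty set is convex, so $|C|\ge\epsilon$. By (10), the density $\mathbf 1_C/|C|$ is $\epsilon/(2|C|)$-far from log-concave. Both samples are black with probability $|C|^2$. Hence the test rejects with probability
$$\Omega\big(|C|^2(\epsilon/|C|)^{(d+3)/2}\big)=\Omega(\epsilon^{(d+3)/2}),$$
because $|C|\le1$.

For tightness, take the set of Theorem 4.1(a), with $\epsilon$ multiplied by a suitable constant. Use it as the black set of a figure in the ball of radius $2$, or as the support of a uniform density. $\square$

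For three different sets, Theorems 3.1 and 4.1, together with (10), give the following.

**Corollary 5.2.** *Let $A,B,C\subseteq\mathbb R^d$ have volume $1$. Suppose that the pairs $(a,b)\in A\times B$ with $a\oplus b\notin C$ have measure at most $\delta\in(0,1]$. Then each of the three sets is $O(\delta^{2/(d+3)})$-close to a convex set. They are also $O(\delta^{1/(d+3)})$-close to $K$, $K+v$, $K+(1-t)v$ for a single convex set $K$ and some $v$. Both exponents are optimal.*

The triple $(tA,(1-t)B,C)$ is a borderline triple for the Riesz–Sobolev inequality. Its deficit in that inequality is $(t(1-t))^d$ times the measure of the exceptional pairs.

## 6 Conclusion

In every fixed dimension $d\ge2$, the three-point definitions of convexity and log-concavity are robust with exponent exactly $(d+3)/2$. So is the description of near-equality in the Prékopa–Leindler inequality.

Our constants pass through the triangle removal lemma, so their dependence on $d$ and $t$ is very poor. The examples in [22, 5] show that exponential dependence on $d$ is unavoidable, and we do not know whether it suffices. The proof also uses $d\ge2$, in the final sum of Section 3.4, and so it does not give the expected exponent $2$ on the line.

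## A Few Exceptional Sums Can Be Removed

The lemma below is a continuous version of Shao's theorem [25], which builds on Green's arithmetic removal lemma [15]. We prove the form we need with the graph construction of [19]. We use two standard results, both found in [27].

- *Triangle removal.* For every $\xi>0$ there is $\zeta>0$ such that a graph with at most $N$ vertices and at most $\zeta N^3$ triangles can be made triangle-free by deleting at most $\xi N^2$ edges.
- *Sumset growth.* If nonempty finite sets $X,Y\subseteq\mathbb Z^n$ satisfy $|X+Y|\le\Lambda\min\{|X|,|Y|\}$, then $|X+Y+Y|\le\Lambda^5|X|$. Indeed, Ruzsa's covering lemma covers $X$ by at most $\Lambda$ translates of $Y-Y$, and the Plünnecke–Ruzsa inequality gives $|Y+Y+Y-Y|\le\Lambda^4|X|$.

Given sets $X,Y,Z$, call $(x,y)\in X\times Y$ *bad* if $x+y\notin Z$.

**Lemma A.1.** *For all $n$, $L\ge1$, and $\xi>0$, there is $\zeta>0$ with the following property. Let $X,Y,Z\subseteq\mathbb R^n$ be Borel sets with $|X|,|Y|\in[1/L,L]$ and $|Z|\le L$, whose bad pairs have measure at most $\zeta$. Then there are compact sets $X'\subseteq X$ and $Y'\subseteq Y$ such that $X\setminus X'$, $Y\setminus Y'$, and $(X'+Y')\setminus Z$ each have volume at most $\xi$.*

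*Proof.* We first prove the discrete analogue. Let $X,Y,Z\subseteq\mathbb Z^n$ satisfy $|X|,|Y|\in[N/L,LN]$ and $|Z|\le LN$, and suppose there are at most $\zeta N^2$ bad pairs. We find $X',Y'$ for which the three sets in the lemma have at most $\xi N$ elements each.

Let $X_1$ consist of the elements of $X$ that are in at most $|Y|/10$ bad pairs, and define $Y_1$ symmetrically. This discards at most $10L\zeta N$ elements from each set. Fix $x\in X_1$ and $y\in Y_1$. For small $\zeta$, at least half of the pairs $(x',y')\in X\times Y$ put all three bracketed terms of
$$x+y=(x+y')-(x'+y')+(x'+y)$$
in $Z$. Counting triples in $Z^3$ gives $|X_1+Y_1|\le2|Z|^3/(|X||Y|)\le2L^5N$. By sumset growth, $|X_1+Y_1+Y_1|=O_L(N)$.

Form a tripartite graph on disjoint copies of $V_1=Y_1$, $V_2=Y_1+X_1$, and $V_3=Y_1+X_1+Y_1$. For $v_i\in V_i$, join

- $v_1$ to $v_2$ if $v_2-v_1\in X_1$;
- $v_2$ to $v_3$ if $v_3-v_2\in Y_1$;
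- $v_1$ to $v_3$ if $v_3-v_1\in(X_1+Y_1)\setminus Z$.

Label each edge by this difference, keeping the three kinds of labels separate. Each triangle arises from a vertex of $V_1$ and a bad pair, so there are at most $L\zeta N^3$ triangles. For small $\zeta$, we can destroy them all by deleting at most $\xi N|V_1|/6$ edges.

Mark a label if at least $|V_1|/3$ deleted edges carry it. At most $\xi N/2$ labels are marked. A bad pair $(x,y)\in X_1\times Y_1$ gives $|V_1|$ edge-disjoint triangles, so one of $x$, $y$, $x+y$ is marked. Removing the marked elements of $X_1$ and $Y_1$ proves the discrete statement.

For the continuous statement, choose compact sets $X_0\subseteq X$ and $Y_0\subseteq Y$ and an open set $Z_0\supseteq Z$, all with very small error in volume. For a mesh $\lambda>0$, let $X_\lambda$ be the set of $i\in\mathbb Z^n$ whose cube $\lambda(i+[0,1]^n)$ meets $X_0$. Define $Y_\lambda$ in the same way, and let $Z_\lambda=\{i:\lambda(i+[0,2]^n)\subseteq Z_0\}$. Put $N=\lambda^{-n}$.

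As $\lambda\to0$, we have $|X_\lambda|/N\to|X_0|$ and $|Y_\lambda|/N\to|Y_0|$, while $|Z_\lambda|/N\le|Z_0|$. If $(i,j)$ is bad, then all points $x,y$ in the corresponding cubes have $x$, $y$, and $x+y$ within distance $2\sqrt n\,\lambda$ of $X_0$, $Y_0$, and $Z_0^c$, respectively. These conditions define compact sets of pairs, which decrease to a set of bad pairs for $(X,Y,Z)$. So for small $\lambda$ there are at most $2\zeta N^2$ bad pairs $(i,j)$.

Apply the discrete statement with parameters $2L$ and $2^{-n-1}\xi$. Let $X'$ and $Y'$ be the intersections of $X_0$ and $Y_0$ with the unions of the retained cubes. Each loses volume at most $\xi/2$, and $(X'+Y')\setminus Z_0$ is covered by cubes of side $2\lambda$ whose total volume is at most $\xi/2$. Adding the errors in $X_0$, $Y_0$, and $Z_0$ completes the proof. $\square$
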